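# A Scalar First-Order Stein Characterisation in Every Dimension Except Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodness-of-fit tests of Stein type rely on an operator which characterises the model distribution. On $\mathbb R^m$ the standard first-order operator acts on $m$ test functions. The non-parametric kernel Stein discrepancy (NP-KSD) of Xu and Reinert uses only one: it applies the Stein operators of the $m$ conditional distributions to the same scalar function and takes a weighted average. We ask whether the weights can be chosen, possibly depending on the data point, so that this single operator characterises the model. The answer is yes if and only if $m\neq2$. For $m\ge3$ we construct one smooth field of weights which works for all positive $C^1$ densities at once and separates each of them from all other probability measures. It is a divergence-free vector field on $\mathbb R^m$ whose only invariant Schwartz distributions are the constants. Positive weights fail for every $m\ge2$, and every choice of bounded weights loses at least $m-1$ derivatives in the Stein equation. With a second test function, explicit positive weights suffice.

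## 1 Introduction

Kernel Stein discrepancies (KSD) compare data with a model $q$ through the score function $\nabla\log q$ [Chwialkowski et al., 2016, Liu et al., 2016, Gorham and Mackey, 2017]. For a small discrepancy to be evidence in favour of the model, no other distribution should satisfy the underlying Stein identity. On the real line, a first-order operator acting on one scalar test function has this property. On $\mathbb R^m$ it is customary to use $m$ test functions, or to pass to a second-order operator. Both options involve all $m$ components of the score.

To assess implicit generative models, Xu and Reinert [2022] proposed a more economical operator. They apply the Stein operator of each uni-variate conditional distribution to one common test function and average with weights $1/m$. They remark that other positive weights could be used, and their re-sampling scheme produces random ones. At each data point, such an operator involves just one directional derivative of $\log q$. This raises a question which, to our knowledge, has not been considered.

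> *Is there any choice of weights, constant or not, for which a first-order Stein operator on a single scalar test function characterises a multivariate distribution?*

Our approach is to read the weights as a vector field $w$. A distribution $p$ satisfies the Stein identity exactly when $p/q$ is constant along the flow of $w$. Constant weights give parallel lines, and $p/q$ is free to vary from one line to the next. In the plane, the Jordan curve theorem keeps the flow lines of any field apart in a similar way. From dimension three on, a line which has left a box can be led round the outside and fed back in at a different place. We show that this can be repeated on larger and larger boxes, without changing what has already been built, until $p/q$ has no freedom left.

**Our contributions** Our main result, Theorem 3.3, gives characterising weights for every $m\ge3$. They do not depend on $q$, which matters when $q$ is implicit. Theorem 3.2 shows that no weights work for $m=2$, and that positive weights, including those of NP-KSD, work for no $m\ge 2$. We obtain a consistent test from the new weights (Corollary 3.4), quantify the cost of using a single test function (Theorem 3.5), and give an explicit characterisation with two (Proposition 3.6).

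Section 2 introduces the operators and Section 3 states the results. Section 4 contains closed-form examples and Section 5 lists open questions. The weights are constructed in Appendix A; the remaining proofs are in Appendix B.

## 2 Stein operators and kernel Stein discrepancies

Throughout, $q$ is a positive $C^1$ probability density on $\mathbb R^m$, identified with its distribution, and $s_q=\nabla\log q$. The alternative $p$ is an arbitrary Borel probability measure. We write $\mathbf 1=(1,\dots,1)^\top$ and $\bar x=\frac1m\sum_i x^{(i)}$.

**Conditional Stein operators** The conditional distribution of the $i$-th coordinate given the others has score $\partial_i\log q$ and Stein operator $\mathcal T^{(i)}g=\partial_ig+g\,\partial_i\log q$. The Langevin operator maps $\mathbf f=(f_1,\dots,f_m)$ to $\sum_i\mathcal T^{(i)}f_i$. NP-KSD is based on $\frac1m\sum_i\mathcal T^{(i)}g$ for scalar $g$ [Xu and Reinert, 2022, Eq. 7]. Their Proposition D.1 identifies the two operators up to the factor $1/m$. That identity concerns test functions of the form $\mathbf f=g\mathbf 1$, and we shall see that the restriction to such functions matters.

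**Weighted operators** For a $C^1$ field of weights $w:\mathbb R^m\to\mathbb R^m$, set
$$
\mathcal A_q^w g=\sum_{i=1}^m\mathcal T^{(i)}(w_ig)=\frac{\nabla\cdot(q\,w\,g)}{q}=w\cdot\nabla g+c\,g,\qquad c=\nabla\cdot w+w\cdot s_q. \tag{1}
$$
Then $\mathbb E_q\mathcal A_q^wg=0$ for all $g\in C^1_c(\mathbb R^m)$. Conversely, suppose that $g\mapsto w\cdot\nabla g+cg$ satisfies this identity, with $w\in C^1$ and $c$ continuous. Integration by parts gives $cq=\nabla\cdot(qw)$. Hence Eq. 1 describes *all* scalar first-order Stein operators with such coefficients.

We call $p$ *invisible* to $\mathcal A_q^w$ if $\mathbb E_p\mathcal A_q^wg=0$ for all $g\in C_c^1$. The operator *characterises* $q$ if $q$ is the only invisible probability measure. Neither notion changes when $w$ is multiplied by a positive $C^1$ function $a$, since $\mathcal A_q^{aw}g=\mathcal A_q^w(ag)$.

**Kernel Stein discrepancy** Let $k(x,x')=\int e^{\mathrm i\xi\cdot(x-x')}\Lambda(d\xi)$, where $\Lambda$ is a symmetric probability measure with full support and finite second moment. Gaussian kernels are of this form. Let $k_w$ be the kernel obtained by applying $\mathcal A_q^w$ to both arguments of $k$. For bounded $w$ and $\mathbb E_p|c|<\infty$, put
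$$
\operatorname{KSD}_w^2(p\|q)=\mathbb E_{x,x'\sim p}\,k_w(x,x'). \tag{2}
$$
For $w=\mathbf 1/m$, this is NP-KSD with exact conditional scores and no re-sampling.

**Monte Carlo test** Given i.i.d. observations $X_1,\dots,X_n\sim p$, compute $\tau=n^{-2}\sum_{j,l}k_w(X_j,X_l)$. Here $s_q$ is replaced by an estimate $\widehat s_N$, based on $N$ independent draws from the generator. Compute $\tau_1,\dots,\tau_b$ in the same way from $b$ fresh samples of size $n$ from $q$. Reject if $1+\#\{l:\tau_l\ge\tau\}\le\alpha(b+1)$. By exchangeability, the type-I error is at most $\alpha$.

## 3 Characterisation with one scalar test function

For a Schwartz distribution $u$ and smooth $w$, or a Radon measure $u$ and $w\in C^1$, the equation $w\cdot\nabla u=0$ means that $\langle u,\nabla\cdot(wg)\rangle=0$ for all $g\in C_c^\infty$. For measures it extends to $g\in C_c^1$ by approximation. As $g\mapsto qg$ is a bijection of $C_c^1$, Eq. 1 gives the following.

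**Lemma 3.1.** *The probability measure $p$ is invisible to $\mathcal A_q^w$ if and only if the Radon measure $u(dx)=p(dx)/q(x)$ solves $w\cdot\nabla u=0$.*

**Weights which cannot characterise** There are two situations in which the operator overlooks alternatives that are almost singular to $q$.

**Theorem 3.2.** *Let $m\ge2$ and $w\in C^1$. Suppose that*

*(a) $\sum_iw_i(x)>0$ for all $x$, or*

*(b) $m=2$.*

*Then for every $q$ and every $\epsilon>0$ there is an invisible $p$ with $dp/dq$ bounded and $d_{TV}(p,q)>1-\epsilon$.*

Case (a) covers equal weights, all other positive weights, and each realisation of the re-sampled operator.

**Weights which characterise every density** For $m=1$ the weight $w=1$ works, by Lemma 3.1. Our main result shows that the plane is the only exception.

**Theorem 3.3.** *Let $m\ge3$ and let $K_0\subset\mathbb R^m$ be compact. There is a $C^\infty$, nowhere vanishing, divergence-free vector field $w$ on $\mathbb R^m$, equal to $\mathbf 1/m$ on $K_0$, such that every Schwartz distribution $u$ with $w\cdot\nabla u=0$ is constant.*

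*Consequently, for every positive $C^1$ density $q$ and every probability measure $p$,*
$$
p=q\quad\Longleftrightarrow\quad\mathbb E_p\big[\,w\cdot\nabla g+(w\cdot s_q)\,g\,\big]=0\ \text{ for all } g\in C_c^\infty(\mathbb R^m).
$$

There is no tail condition on $q$, and no smoothness or moment condition on $p$. The model enters only through the scalar function $w\cdot s_q$. The equation $w\cdot\nabla u=0$ is invariant under diffeomorphisms. Pulling back $w$ therefore also gives characterising weights on any open convex subset of $\mathbb R^m$, such as $(0,1)^m$.

**Model assessment** Any $w$ can be rescaled so that $|w|+|\nabla\cdot w|\le e^{-|x|}$; see Appendix B.2. Then $c$ is bounded for every $q$ whose score grows at most polynomially.

**Corollary 3.4.** *Let $w$ be the field of Theorem 3.3 multiplied by a positive smooth function, and suppose that $w$ and $c$ are bounded.*

*(i) $\operatorname{KSD}_w(p\|q)=0$ if and only if $p=q$.*

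*(ii) A tight sequence $(p_n)$ converges weakly to $q$ if and only if $\operatorname{KSD}_w(p_n\|q)\to0$.*

*(iii) Let $p\ne q$ and fix $b$ with $b+1\ge1/\alpha$. If $\int|w\cdot(\widehat s_N-s_q)|\,d(p+q)\to0$ in probability, then the power of the Monte Carlo test tends to one as $n,N\to\infty$.*

**The cost of a single test function** Quantitative versions of Stein's method need bounded solutions of the Stein equation
$$
\mathcal A_q^wg=h-\mathbb E_qh. \tag{3}
$$
For the Langevin operator and Gaussian $q$, every Lipschitz $h$ has one, by the generator method of Barbour [1990]. This fails for every scalar first-order operator with bounded weights once $m\ge3$. For an integer $r\ge0$, let $d_r(p,q)$ be the supremum of $|\mathbb E_ph-\mathbb E_qh|$ over all $h\in C^r(\mathbb R^m)$ supported in $[0,1]^m$ with $\|h\|_{C^r}\le1$.

**Theorem 3.5.** *Let $m\ge2$, $w\in C^1$ and $|w|\le1$. For every $L\ge1$ there is a compactly supported probability measure $p_L$ such that, for all bounded $g\in C^1$ and all $r\geq 0$,*
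$$
|\mathbb E_{p_L}\mathcal A_q^wg|\le\frac{2\|g\|_\infty}{L}\qquad\text{and}\qquad d_r(p_L,q)\ge C_{m,r,q}\,L^{-r/(m-1)},
$$
*where $C_{m,r,q}>0$. Moreover, there is a compactly supported $h\in C^{m-2}$ for which Eq. 3 has no bounded $C^1$ solution.*

In particular, suppose that the Wasserstein distance to $q$ is bounded by a multiple of a power of $\sup_{\|g\|_\infty\le1}|\mathbb E_p\mathcal A^w_qg|$. The case $r=1$ shows that the exponent is at most $1/(m-1)$.

**Two test functions** For practical use there is a simpler way to recover a characterisation. It is an elementary instance of the familiar fact that two vector fields can generate all directions [Hörmander, 1967].

**Proposition 3.6.** *Let $v_j(t)=e^{jt}/\sum_{l=1}^me^{lt}$ for $j=1,\dots,m$. If $p$ is invisible both for the weights $\mathbf 1/m$ and for the weights $w(x)=v(\bar x)$, then $p=q$.*

Thus the least number of scalar test functions in a first-order Stein characterisation is one for $m\ne2$ and two for $m=2$. With positive weights it is two for every $m\ge2$.

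**Related works** The separation results known to us use a full set of directions, or a direction adapted to the alternative. Barp et al. [2019, Proposition 1] treat diffusion Stein operators with an invertible matrix; Eq. 1 corresponds to a matrix of rank one. Barp et al. [2024] prove separation from all probability measures for Langevin KSDs with standard kernels. They also show that, for bounded kernels, such separation is equivalent to control of tight convergence, and the step from (i) to (ii) in Corollary 3.4 is a case of their result. Mijoule et al. [2023] characterise densities through directional operators in all directions, and Singhal et al. [2019] use one test function per conditional distribution. Gong et al. [2021] project the score on all directions, on a basis, or on a direction optimised for the given $p$. Kozyra and Reinert [2026] consider one fixed projection as a diagnostic. Theorem 3.3 gives separation from all measures with one direction per point, chosen before both $p$ and $q$.

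In dynamics, Ważewski [1934] constructed a planar field without zeros whose only smooth first integrals are constant. By Theorem 3.2, such a field still has non-constant measurable ones. Anosov [1974] constructed ergodic flows on compact manifolds of dimension at least three, but ergodicity does not exclude singular invariant measures. The property in Theorem 3.3 is called *distributional unique ergodicity*. It holds for ergodic translations of tori, and Avila et al. [2015] obtained it for diffeomorphisms of certain other closed manifolds. We know of no earlier example on $\mathbb R^m$ with $m\ge3$.

Our construction is a non-compact relative of the approximation by conjugation method of Anosov and Katok [1970]. Like Avila et al., we approximate mean-zero functions by coboundaries. We also use the deformation argument of Moser [1965] and the extension after restriction principle of Ekeland and Hofer [1989].

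## 4 Examples

In this section $m\ge2$, $q=\mathcal N(0,I)$, the scores are exact, and $k$ is Gaussian with bandwidth $\sigma$. The coordinates are independent under $q$, so conditioning on the summary statistics of Xu and Reinert [2022] leaves the conditional scores unchanged. The examples concern the scalar operator. They do not apply to an implementation which gives each coordinate its own test function.

**Equal weights** Let $p=\mathcal N(\mu,I)$ with $\bar\mu=0$. For $w=\mathbf 1/m$ we have $c(x)=-\bar x$, so $k_w(x+\mu,x'+\mu)=k_w(x,x')$. The test statistic has the same law under $p$ as under $q$. Its power is therefore at most $\alpha$, however large $n$ and $|\mu|$ are.

**Re-sampled weights** Keep the same $p$, and let $w=B^{-1}\sum_{l=1}^Be_{i_l}$ with independent uniform indices $i_l$. Since $s_q-s_p=-\mu$, we have $\mathbb E_p\mathcal A_q^wg=-(w\cdot\mu)\,\mathbb E_pg$. Averaging over the indices gives
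$$
\mathbb E\operatorname{KSD}_w^2(p\|q)=\mathbb E(w\cdot\mu)^2\;\mathbb E_{x,x'\sim p}k(x,x')=\frac{|\mu|^2}{mB}\Big(1+\frac{2}{\sigma^2}\Big)^{-m/2}.
$$
For these alternatives the whole signal comes from re-sampling noise, and it vanishes as $B\to\infty$.

**Radial weights** Let $w(x)=e^{-|x|^2}x$. If an invisible $p$ has a continuous density, then $p/q$ is constant on rays and hence equal to its value at the origin. So $p=q$. However, $q$ conditioned on $\{x^{(1)}>0\}$ is invisible. Its convolutions with narrow Gaussians form a tight sequence of smooth positive densities which does not converge to $q$, although $\operatorname{KSD}_w\to0$ along it by Appendix B.2. This is why we require separation from all probability measures.

## 5 Conclusion and future directions

A scalar first-order operator of the type used in NP-KSD can characterise a density on $\mathbb R^m$ exactly when $m\ne2$. For $m\ge3$ one field of weights serves all models, but it has to vary with the data point and cannot be positive.

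Theorem 3.3 is an existence result. Its weights are intricate, we have not tested them numerically, and Theorem 3.5 limits what any weights can achieve quantitatively. For applications, Proposition 3.6 or the full Langevin operator is the natural choice.

We have not shown that the exponent in Theorem 3.5 is attained, or that a scalar operator can control non-tight sequences. It would also be interesting to know whether polynomial weights can characterise the Gaussian distribution.

## A Construction of the weights

Here we prove Theorem 3.3. Let $d=m-2\ge1$, and write points of $\mathbb R^m$ as $(t,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^d$.

A *chart* is a $C^\infty$ diffeomorphism $\Phi$ of $\mathbb R^m$ with Jacobian determinant $1$. Its field is $w_\Phi=(D\Phi)^{-1}e_1$. This field has no zeros. It is divergence-free, because $\Phi$ preserves volume and conjugates its flow to a translation. For charts $\Phi,\Theta$, a smooth function $G$ and a set $K$, the chain rule gives
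$$
w_\Phi\cdot\nabla(G\circ\Phi)=(\partial_tG)\circ\Phi, \tag{4}
$$
$$
\partial_t\Theta=e_1\text{ on }\Phi(K)\quad\Longrightarrow\quad w_{\Theta\circ\Phi}=w_\Phi\text{ on }K. \tag{5}
$$

Call $f\in C_c^\infty(\mathbb R^m)$ *balanced* if $\iint f(t,y,z)\,dt\,dy=0$ for every $z$. Step 1 turns a function of integral zero into a balanced one, and Step 2 turns a balanced function into a $t$-derivative. Each step costs an arbitrarily small error and leaves the field unchanged on a prescribed compact set.

### A.1 Step 1: balancing

**Lemma A.1.** *Let $f\in C_c^\infty(\mathbb R^m)$ have integral zero, and let $U$ be an open neighbourhood of its support. There is $f^*\in C_c^\infty(U)$ with the following property. For every $\eta>0$ there is a chart $\Psi$ with $\partial_t\Psi\equiv e_1$ such that $(f+\eta f^*)\circ\Psi^{-1}$ is balanced.*

*Proof.* We may assume $f\neq0$. Let $D_r$ be the open ball of radius $r$ about $0$ in $\mathbb R^d$. Fix a smooth probability density $\chi$ on $\mathbb R^d$ with $\{\chi>0\}=D_1$, and put $\chi_r=r^{-d}\chi(\cdot/r)$. For a diffeomorphism $\phi$ of $\mathbb R^d$, write $\phi_*a=(a\circ\phi^{-1})\,|\det D\phi^{-1}|$.

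Let $(t_0,y_0,z_0)$ be a point of $\operatorname{supp}f$ with maximal $y$-coordinate. Choose $r>0$ with
$$
[t_0-r,t_0+r]\times[y_0,y_0+4r]\times(z_0+\overline D_r)\subset U.
$$
Put $I_j=(y_0+(j-1)r,\,y_0+jr)$ for $j=1,\dots,4$. Take smooth probability densities $\beta_0,\beta_1,\beta_2$ with compact supports in $(t_0-r,t_0+r)$, $I_2$ and $I_4$, respectively. Define
$$
f^*(t,y,z)=\beta_0(t)\,\big(\beta_1(y)-\beta_2(y)\big)\,\chi_r(z-z_0).
$$
Write $\bar f=\int f\,dt$ and $\bar f^*=\int f^*\,dt$. Choose $R$ with $\operatorname{supp}\bar f\subset[-R,R]\times\overline D_R$, and fix $\eta>0$.

*(a) Spreading out $f$.* For a bounded measurable $\gamma:\mathbb R\to\mathbb R^d$, put
$$
F_\gamma(\zeta)=\int\bar f(y,\zeta-\gamma(y))\,dy .
$$
We claim that there are $A>R$ and a smooth $\gamma$ with values in $\overline D_A$ such that
$$
\|F_\gamma\|_\infty<\eta\min_{\overline D_{2A}}\chi_{3A}. \tag{6}
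$$
The right-hand side is a positive constant times $A^{-d}$. The function $a(z)=\int\bar f(y,z)\,dy$ has integral zero, so
$$
|a*\chi_A(\zeta)|=\Big|\int a(z)\big(\chi_A(\zeta-z)-\chi_A(\zeta)\big)dz\Big|\le A^{-d-1}\|\nabla\chi\|_\infty\int|z|\,|a(z)|\,dz .
$$
Fix $A>R$ so large that $\|a*\chi_A\|_\infty$ is smaller than the right-hand side of Eq. 6.

Let $\theta:\mathbb R\to D_A$ be a measurable $1$-periodic map which sends the uniform distribution on $[0,1]$ to the density $\chi_A$. Put $\gamma_j(y)=\theta(jy)$. In the integral defining $F_{\gamma_j}$, replace the first argument of $\bar f$ by $l/j$ on each interval $[l/j,(l+1)/j]$. As $\bar f$ is Lipschitz with compact support, uniformly in $\zeta$,
$$
F_{\gamma_j}(\zeta)=\frac1j\sum_{l\in\mathbb Z}\int\bar f(l/j,\zeta-z)\chi_A(z)\,dz+O(1/j)=a*\chi_A(\zeta)+O(1/j).
$$
So $\gamma_j$ satisfies Eq. 6 for large $j$. A mollification $\gamma$ of $\gamma_j$ takes values in $\overline D_A$, and
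$$
\|F_\gamma-F_{\gamma_j}\|_\infty\le\|\nabla\bar f\|_\infty\|\gamma-\gamma_j\|_{L^1[-R,R]}
$$
can be made arbitrarily small. This proves the claim. The function $F=F_\gamma$ lies in $C_c^\infty(D_{2A})$ and has integral zero.

*(b) Absorbing the remainder.* By the Poincaré lemma with compact supports, $F=\nabla\cdot V$ for a smooth vector field $V$ with compact support in $D_{2A}$. For $\lambda\in[0,1]$, the function $\mu_\lambda=\eta\chi_{3A}+\lambda F$ is positive on $D_{2A}$ by Eq. 6. The field $Y_\lambda=-V/\mu_\lambda$, extended by zero, is smooth with compact support and satisfies $\partial_\lambda\mu_\lambda+\nabla\cdot(\mu_\lambda Y_\lambda)=0$. Its flow $\psi_\lambda$, started at $\psi_0=\mathrm{id}$, therefore transports $\mu_0$ to $\mu_\lambda$. In particular,
$$
(\psi_1)_*(\eta\chi_{3A})=\eta\chi_{3A}+F. \tag{7}
$$

*(c) Assembling the chart.* Let $H(z)=3A(z-z_0)/r$, so that $H_*\chi_r(\cdot-z_0)=\chi_{3A}$. Let $\lambda_1,\lambda_3:\mathbb R\to[0,1]$ be smooth, with $\lambda_j=0$ to the left of $I_j$ and $\lambda_j=1$ to the right of $I_j$. Define
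$$
\phi_y(z)=\psi_{\lambda_3(y)}\Big((1-\lambda_1(y))\,(z+\gamma(y))+\lambda_1(y)H(z)\Big).
$$
The inner map is affine, and its linear part is a positive multiple of the identity. Hence $(\phi_y)$ is a smooth family of orientation-preserving diffeomorphisms of $\mathbb R^d$.

The function $\bar f$ is supported in $\{y\le y_0\}$, where $\phi_y$ is translation by $\gamma(y)$. On $I_2$ we have $\phi_y=H$, and from $I_4$ onwards $\phi_y=\psi_1\circ H$. With Eq. 7,
$$
\int(\phi_y)_*\big[(\bar f+\eta\bar f^*)(y,\cdot)\big]\,dy=F+\eta\chi_{3A}-(\eta\chi_{3A}+F)=0. \tag{8}
$$

Put $\ell(y,\zeta)=\int_0^y\det D\phi_{y'}^{-1}(\zeta)\,dy'$. The integrand is positive, and constant in $y'$ near $-\infty$ and near $+\infty$. So $\ell(\cdot,\zeta)$ is a diffeomorphism of $\mathbb R$. Define
$$
\Psi(t,y,z)=\big(t,\ \ell(y,\phi_y(z)),\ \phi_y(z)\big).
$$
This is the composition of the diffeomorphisms $(t,y,z)\mapsto(t,y,\phi_y(z))$ and $(t,y,\zeta)\mapsto(t,\ell(y,\zeta),\zeta)$, whose Jacobians are reciprocal. Thus $\Psi$ is a chart, and $\partial_t\Psi\equiv e_1$.

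Finally, integrate $(f+\eta f^*)\circ\Psi^{-1}$ over its first two arguments, with the third fixed at $\zeta$. Substituting $\ell(y,\zeta)$ for the second argument gives the left-hand side of Eq. 8 at $\zeta$, which is zero. $\square$

### A.2 Step 2: winding

For $\delta>0$, write $f_\delta(t,y,z)=\delta^{-1}\int_0^\delta f(t,y+y',z)\,dy'$. The next lemma joins the segments of a box that lie at distance $\delta$ in the $y$-direction into a single line. It uses a third dimension to do so.

**Lemma A.2.** *Let $f$ be balanced, $K$ compact and $\delta>0$. There are a chart $\Theta$ with $\partial_t\Theta=e_1$ on $K$ and a function $G\in C_c^\infty(\mathbb R^m)$ such that $(\partial_tG)\circ\Theta=f_\delta$ on $\mathbb R^m$.*

*Proof.* Let $Q=[-R,R]^m$ contain $K\cup\operatorname{supp}f_\delta$ in its interior. Write $z=(z_1,z')$, with $z'$ absent if $m=3$. Identify $\mathbb R^2$ with $\mathbb C$, put $\omega=2\pi/\delta$, and for $z_1>-2R$ let
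$$
P(y,z_1)=\sqrt{2(z_1+2R)/\omega}\;e^{-\mathrm i\omega y}.
$$
The map $P$ has Jacobian determinant $1$. Two points have the same image exactly when their $z_1$-coordinates agree and their $y$-coordinates differ by a multiple of $\delta$. In particular, $P$ embeds the rectangle $O=(-\delta/2,\delta/2)\times(-2R,2R)$.

There is a diffeomorphism $\widetilde P$ of $\mathbb R^2$, with Jacobian determinant $1$, which agrees with $P$ on $O'=[-\delta/4,\delta/4]\times[-R,R]$. This is the extension after restriction principle, and we recall its proof. After composing with an affine map of determinant $1$, assume $P(0)=0$ and $DP(0)=I$. The maps $P_\lambda(v)=P(\lambda v)/\lambda$, with $P_0=\mathrm{id}$, form a smooth family of area-preserving embeddings of $O$ for $\lambda\in[0,1]$. Their velocity field is divergence-free on the simply connected set $P_\lambda(O)$. It therefore has a Hamiltonian, which is smooth in $(\lambda,v)$ when normalised to vanish at $v=0$. Multiply this Hamiltonian by a compactly supported cut-off equal to $1$ near $\{(\lambda,P_\lambda(v)):\lambda\in[0,1],\,v\in O'\}$. The time-one map of the resulting flow is the required extension.

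Put $T=4R/\delta$ and
$$
\Theta(t,y,z_1,z')=\Big(t+Ty,\ \ e^{-\mathrm i\omega(y+t/T)}\,\widetilde P(-t/T,z_1),\ \ z'\Big).
$$
This map first applies the shear $t\mapsto t'=t+Ty$. It then applies, for each fixed $(t',z')$, the area-preserving diffeomorphism $(y,z_1)\mapsto e^{-\mathrm i\omega t'/T}\widetilde P(y-t'/T,z_1)$. Hence $\Theta$ is a chart. On $Q$ we have $|t/T|\le\delta/4$, so
$$
\Theta(t,y,z)=\big(t+Ty,\ P(y,z_1),\ z'\big)\qquad\text{on }Q. \tag{9}
$$
In particular $\partial_t\Theta=e_1$ on $K$.

The function $f_\delta\circ\Theta^{-1}$ is supported in $\Theta(Q)$. Consider a line parallel to $e_1$ which meets $\Theta(Q)$. By Eq. 9, its preimage meets $Q$ in the segments $[-R,R]\times\{(y+j\delta,z)\}$, for some $(y,z)$ and all integers $j$ with $|y+j\delta|\le R$. The chart $\Theta$ maps these isometrically onto disjoint segments of the line. The integral of $f_\delta\circ\Theta^{-1}$ along the line is therefore
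$$
\sum_{j\in\mathbb Z}\int f_\delta(t,y+j\delta,z)\,dt=\frac1\delta\iint f(t,y',z)\,dt\,dy'=0 .
$$
It follows that $G(t,y,z)=\int_{-\infty}^t(f_\delta\circ\Theta^{-1})(t',y,z)\,dt'$ has compact support. It is smooth and satisfies the required identity. $\square$

### A.3 Step 3: passing to the limit

**Lemma A.3.** *Let $\Phi$ be a chart, $K$ a compact set and $n\geq1$. Let $f\in C_c^\infty$ have integral zero, and let $U$ be an open neighbourhood of its support. There are a chart $\Phi'$ with $w_{\Phi'}=w_\Phi$ on $K$ and a function $g\in C_c^\infty(\mathbb R^m)$ such that*
$$
\operatorname{supp}(w_{\Phi'}\cdot\nabla g)\subset U\qquad\text{and}\qquad\|w_{\Phi'}\cdot\nabla g-f\|_{C^n}<1/n .
$$

*Proof.* Apply Lemma A.1 to $f\circ\Phi^{-1}$ and $\Phi(U)$, obtaining $f^*$. Choose $\eta$ with $\|\eta f^*\circ\Phi\|_{C^n}<1/(2n)$, let $\Psi$ be the corresponding chart, and put $\Gamma=\Psi\circ\Phi$. Then $\tilde f=(f+\eta f^*\circ\Phi)\circ\Gamma^{-1}$ is balanced and has compact support in $\Gamma(U)$.

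As $\delta\to0$, the functions $\tilde f_\delta$ converge to $\tilde f$ uniformly with all derivatives, and their supports lie within distance $\delta$ of $\operatorname{supp}\tilde f$. The chart $\Gamma$ does not depend on $\delta$. So for small $\delta$, the function $\tilde f_\delta\circ\Gamma$ is supported in $U$ and lies within $1/n$ of $f$ in $C^n$.

Apply Lemma A.2 to $\tilde f$, $\Gamma(K)$ and this $\delta$. Put $\Phi'=\Theta\circ\Gamma$ and $g=G\circ\Phi'$. By Eq. 5, used twice, $w_{\Phi'}=w_\Phi$ on $K$. By Eq. 4, $w_{\Phi'}\cdot\nabla g=\tilde f_\delta\circ\Gamma$. $\square$

**Proof of Theorem 3.3.** Fix a probability density $\beta\in C_c^\infty(\mathbb R^m)$. Let $\mathcal S$ be the countable family of functions
$$
x\mapsto(\partial_i\beta)(l(x-a)),\qquad 1\le i\le m,\quad l\in\mathbb N,\quad a\in\mathbb Q^m .
$$
Each has integral zero. Suppose that a distribution $u$ vanishes on $\mathcal S$. Then its mollifications $a\mapsto\langle u,l^m\beta(l(\cdot-a))\rangle$ have zero gradient on $\mathbb Q^m$, and so are constant. Letting $l\to\infty$ shows that $u$ is constant.

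Let $f_1,f_2,\dots$ list $\mathcal S$ so that every element appears infinitely often. Let $U_n$ be the open $1$-neighbourhood of $\operatorname{supp}f_n$. Start from a linear chart $\Phi_0$ with $w_{\Phi_0}=\mathbf 1/m$. Given $\Phi_{n-1}$ and $K_{n-1}$, apply Lemma A.3 with $f_n$, $U_n$ and $n$ to obtain $\Phi_n$ and $g_n$. Then let $K_n$ be a closed ball about the origin, of radius at least $n$, which contains $K_{n-1}\cup\operatorname{supp}g_n$.

All later fields agree with $w_{\Phi_n}$ on $K_n$. Hence there is a field $w$ which equals $w_{\Phi_n}$ on $K_n$ for every $n\ge0$. It is smooth, nowhere zero, divergence-free, and equal to $\mathbf 1/m$ on $K_0$. Since $\operatorname{supp}g_n\subset K_n$, we have $w\cdot\nabla g_n=w_{\Phi_n}\cdot\nabla g_n$ everywhere.

Now let $w\cdot\nabla u=0$ and $f\in\mathcal S$. As $w$ is divergence-free, $\langle u,w\cdot\nabla g_n\rangle=0$ for all $n$. Along the indices with $f_n=f$, the functions $w\cdot\nabla g_n$ are supported in one bounded set and converge to $f$ with all derivatives. Hence $\langle u,f\rangle=0$, and so $u$ is constant.

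By Lemma 3.1, a probability measure which satisfies the Stein identity is then a multiple of $q$, and thus equals $q$. $\square$

## B Proofs of the remaining results

For bounded $w\in C^1$, let $\varphi_t$ denote its flow, which exists for all times. Liouville's formula reads $\det D\varphi_t(x)=\exp\int_0^t(\nabla\cdot w)(\varphi_{t'}x)\,dt'$.

### B.1 Proof of Theorem 3.2

Dividing by $\sqrt{1+|w|^2}$, we may assume that $w$ is bounded. Let $S$ be a flow-invariant Borel set. For $g\in C_c^1$,
$$
\int_Sg(\varphi_tx)\det D\varphi_t(x)\,dx=\int_Sg(x)\,dx .
$$
Differentiating at $t=0$ gives $\int_S\nabla\cdot(wg)\,dx=0$. If $q(S)>0$, Lemma 3.1 shows that $p=q(\cdot\mid S)$ is invisible. Its density ratio is bounded and $d_{TV}(p,q)=1-q(S)$. It remains to find such an $S$ with $0<q(S)<\epsilon$.

Suppose that $\Sigma$ is a relatively open piece of a hyperplane, transversal to $w$. Suppose also that $W\subset\Sigma$ is a Borel set of positive $(m-1)$-dimensional measure which meets each orbit in at most one point. Choose more than $1/\epsilon$ disjoint compact sets $C_j\subset W$ of positive measure. The sets $S_j=\bigcup_t\varphi_t(C_j)$ are $\sigma$-compact, invariant and disjoint. They have positive volume, because $(t,x)\mapsto\varphi_t(x)$ is a local $C^1$ diffeomorphism near $\{0\}\times\Sigma$. One of them satisfies $q(S_j)<\epsilon$. So it suffices to find $W$.

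In case (a), $\bar x$ increases strictly along orbits, and we take $W=\Sigma=\{\bar x=0\}$.

In case (b), every set is invariant if $w\equiv0$. Otherwise let $\Sigma$ be a bounded open segment whose closure is transversal to $w$. We use the monotonicity lemma of Poincaré–Bendixson theory: for a $C^1$ planar field, the successive intersections of a forward or backward orbit with a transversal segment are monotone along the segment [Teschl, 2012, Section 7.3]. If the first return of $x\in\Sigma$ is $x$ itself, its orbit has no other point on $\Sigma$. If not, all later returns are at least as far from $x$ as the first. The same holds backwards in time. Hence every $x\in\Sigma$ is isolated in the intersection of its orbit with $\Sigma$.

Let $I$ run through a countable base of open subintervals of $\Sigma$. Let $W_I$ be the set of $x\in I$ whose orbit meets $I$ only in $x$. The set $I\setminus W_I$ is the projection of the locally closed set $\{(t,x)\in\mathbb R\times I:\varphi_t(x)\in I\setminus\{x\}\}$. It is thus $\sigma$-compact, and $W_I$ is Borel. The sets $W_I$ cover $\Sigma$, so one of them has positive length and serves as $W$. $\square$

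### B.2 Rescaling and proof of Corollary 3.4

To rescale $w$, take a locally finite partition of unity $(\rho_j)_{j\ge1}$ in $C_c^\infty$. Choose $\epsilon_j>0$ with $\epsilon_j(|\rho_jw|+|\nabla\cdot(\rho_jw)|)\le2^{-j}e^{-|x|}$, and multiply $w$ by $\sum_j\epsilon_j\rho_j$.

Now let $w\in C^1$ be any field with $w$ and $c$ bounded. Put
$$
\Xi_x(\xi)=(\mathrm i\,\xi\cdot w(x)+c(x))\,e^{\mathrm i\xi\cdot x},\qquad M_p(\xi)=\mathbb E_{x\sim p}\,\Xi_x(\xi).
$$
Then $k_w(x,x')=\langle\Xi_x,\Xi_{x'}\rangle_{L^2(\Lambda)}$, and so $\operatorname{KSD}_w(p\|q)=\|M_p\|_{L^2(\Lambda)}$. The function $M_p$ is continuous and bounded by $C(1+|\xi|)$, uniformly in $p$. By dominated convergence, $\operatorname{KSD}_w(\cdot\|q)$ is weakly continuous.

As $\Lambda$ has full support, the discrepancy vanishes exactly when $M_p\equiv0$. This is equivalent to invisibility of $p$. In one direction, write $g\in C_c^\infty$ as a Fourier integral and use Fubini's theorem. In the other, apply the Stein identity to the real and imaginary parts of $e^{\mathrm i\xi\cdot x}\rho(x/R)$, where $\rho\in C_c^\infty$ and $\rho(0)=1$, and let $R\to\infty$.

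Part (i) now follows from Theorem 3.3. Part (ii) follows from (i), weak continuity and Prokhorov's theorem.

For (iii), replacing $s_q$ by $\widehat s_N$ changes $\Xi_x$ by an element of norm $|w\cdot(\widehat s_N-s_q)|(x)$. Hence
$$
\big|\sqrt\tau-\operatorname{KSD}_w(p\|q)\big|\le\Big\|\frac1n\sum_{j=1}^n\Xi_{X_j}-M_p\Big\|_{L^2(\Lambda)}+\frac1n\sum_{j=1}^n|w\cdot(\widehat s_N-s_q)|(X_j).
$$
The first term has second moment $O(1/n)$. The second tends to zero in probability, by Markov's inequality conditionally on $\widehat s_N$. Thus $\tau$ converges in probability to a positive number. The same argument with $q$ in place of $p$ shows that each $\tau_l$ converges to zero. With probability tending to one, $\tau$ exceeds all $\tau_l$ and the test rejects. $\square$

### B.3 Proof of Theorem 3.5

Put
$$
J_t(x)=\exp\int_0^tc(\varphi_{t'}x)\,dt'=\frac{q(\varphi_tx)\det D\varphi_t(x)}{q(x)},\qquad Z(x)=\int_0^LJ_t(x)\,dt .
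$$
Then $\mathbb E_qJ_t=1$, so both $1+J_L$ and $2Z/L$ have $q$-mean $2$. Fix a point $x$ with $1+J_L(x)\le2Z(x)/L$, and let
$$
p_L=\frac1{Z(x)}\int_0^LJ_t(x)\,\delta_{\varphi_tx}\,dt .
$$
Since $\frac d{dt}[J_t(x)\,g(\varphi_tx)]=J_t(x)\,(\mathcal A_q^wg)(\varphi_tx)$, we obtain
$$
|\mathbb E_{p_L}\mathcal A_q^wg|=\frac{|J_L(x)g(\varphi_Lx)-g(x)|}{Z(x)}\le\frac{2\|g\|_\infty}{L}.
$$

The measure $p_L$ is supported on a curve of length at most $L$. Divide $[0,1]^m$ into $M^m$ open cubes of side $1/M$, where $M=\lceil(2^{m+2}L)^{1/(m-1)}\rceil$. The curve splits into at most $2ML$ arcs of length at most $1/M$, and each arc meets at most $2^m$ cubes. As $2^{m+1}ML\le M^m/2$, the curve misses at least half of the cubes.

Fix a non-zero $\beta\ge0$ in $C_c^\infty((0,1)^m)$ with $\|\beta\|_{C^r}\le1$. Let $h=M^{-r}\sum_j\beta(M\,\cdot\,-j)$, where the sum runs over those $j\in\{0,\dots,M-1\}^m$ for which the cube $(j+(0,1)^m)/M$ is missed. Then $\|h\|_{C^r}\le1$ and $\mathbb E_{p_L}h=0$, while
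$$
\mathbb E_qh\ge\tfrac12M^{-r}\,\min_{[0,1]^m}q\int\beta .
$$
This gives the bound on $d_r$.

Finally take $r=m-2$, and consider the Banach space of $C^r$ functions supported in $[0,1]^m$. On this space the functionals $h\mapsto L(\mathbb E_{p_L}h-\mathbb E_qh)$ have norm at least $C_{m,r,q}L^{1/(m-1)}$. By the uniform boundedness principle, their values at some $h$ are unbounded in $L$. A bounded $C^1$ solution $g$ of Eq. 3 for this $h$ would bound these values by $2\|g\|_\infty$. $\square$

### B.4 Proof of Proposition 3.6

Let $u=p/q$. By Lemma 3.1, $\mathbf 1\cdot\nabla u=0$, so $u$ is invariant under translations along $\mathbf 1$. Translating the second equation, $v(\bar x)\cdot\nabla u=0$, gives
$$
v(\bar x+a)\cdot\nabla u=0\qquad\text{for every }a\in\mathbb R .
$$
Consider the matrix with rows $v(\bar x+a)$, $a=1,\dots,m$. Up to positive row factors, it is a Vandermonde matrix with distinct nodes $e^{\bar x+a}$. It therefore has a smooth inverse, and $\nabla u=0$. Hence $u$ is constant and $p=q$. $\square$
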